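# A short proof of the consistency of noise-contrastive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noise-contrastive estimation fits an unnormalized model by classifying data against noise. We prove its consistency from one application of $\ln z\le z-1$. The inequality bounds the Hellinger error of the fitted classifier by the sampling error of the objective function. The proof needs no derivatives, no compactness and no continuity of the objective. The original consistency theorem omits an identifiability condition and is false without it. We state such a condition on the model and show that it is equivalent to the property which the original proof uses tacitly. For compact, continuous models, the same inequality gives consistency without any assumption of uniform convergence or integrability. We also give a brief derivation of the asymptotic distribution.

**Keywords:** Unnormalized models, noise-contrastive estimation, consistency, Hellinger distance, identifiability

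## 1. Introduction

Suppose that independent observations come from an unknown probability density function (pdf) $p_d$ on $\mathbb R^n$. We are given nonnegative functions $p_m(.;\theta)$, $\theta\in\Theta\subset\mathbb R^m$, with $p_m(.;\theta^\star)=p_d$ for some $\theta^\star\in\Theta$. The other members of the family need not integrate to one. Noise-contrastive estimation (Gutmann and Hyvärinen, 2012) recovers $\theta^\star$ by maximizing the log-likelihood $J_T$ of a classifier that separates the observations from artificial noise. The main theorem of that paper, its Theorem 2, states that the maximizer $\hat\theta_T$ is consistent.

Several proofs are available. Gutmann and Hyvärinen expand the limit $J$ of $J_T$ to second order, first in function space and then in parameter space. The shortest argument that we know recognizes $J$ as a Bregman divergence, up to sign and a constant, and then invokes general M-estimation theory (Gutmann and Hirayama, 2011; for a recent variant, see Yu et al., 2026). The divergence shows that the maximum of $J$ is unique. The general theorem (van der Vaart, 1998, Theorem 5.7) asks for more, namely a well-separated maximum:

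$$\sup_{\|\theta-\theta^\star\|\ge\epsilon}J(\theta)<J(\theta^\star)\qquad\text{for every }\epsilon>0. \tag{1}$$

Separation thus requires an additional argument. Ma and Collins (2018) work with finite sample spaces and compact parameter sets. Uehara et al. (2018) assume compactness, smoothness and convexity. Riou-Durand and Chopin (2018) adapt the proof of Wald (1949) under compactness and an integrability condition, and also allow dependent noise.

In this paper, we obtain uniqueness and separation from the same inequality. With $D$ the squared Hellinger distance between the model's classifier and the true one, we show that

$$D(\hat\theta_T)\;\le\;J(\theta^\star)-J(\hat\theta_T)\;\le\;2\sup_\theta|J_T(\theta)-J(\theta)|.$$

The classifier determines the model pdf by an explicit formula, so consistency follows for identifiable models. This removes the Taylor expansions, the Bregman representation, and the compactness and continuity argument for Eq. (1).

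The tools are classical. The first inequality is the usual comparison of Hellinger distance and Kullback–Leibler divergence, and its sample version is the starting point of van de Geer (1993) for maximum likelihood. Related bounds for classification losses are given by Agarwal (2014) and Menon and Ong (2016). The second inequality is standard and also occurs in the original proof. Our contribution is to reduce the consistency theorem to these two steps and to determine which hypotheses it needs.

Section 2 states the results, and Section 3 concludes. All proofs are in Appendix A. The proof of consistency consists of Sections A.1 and A.3.

## 2. Noise-contrastive estimation

Subsection 2.1 fixes the notation. Subsection 2.2 states the three theorems of Gutmann and Hyvärinen (2012) in the form in which we prove them. Subsection 2.3 examines their conditions.

### 2.1 Definition of the estimator

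Let $\mathbf x_1,\dots,\mathbf x_{T_d}\sim p_d$ and $\mathbf y_1,\dots,\mathbf y_{T_n}\sim p_n$ be independent, where $p_n$ is the noise pdf and $\nu=T_n/T_d$ is fixed. Data carry the label $C=1$ and noise the label $C=0$. At a point $\mathbf u$, the model gives the labels the probabilities

$$q_\theta(\mathbf u,1)=h_\theta(\mathbf u)=\frac{p_m(\mathbf u;\theta)}{p_m(\mathbf u;\theta)+\nu p_n(\mathbf u)},\qquad q_\theta(\mathbf u,0)=1-h_\theta(\mathbf u),$$

with $h_\theta=1$ where $p_n=0$. We write $h_\star$ and $q_\star$ for the values at $\theta^\star$, and put $d\mu=(p_d+\nu p_n)\,d\mathbf u$. For a function $F(\mathbf u,C)$, the sample average and its expectation are

$$\mathbb M_TF=\frac1{T_d}\Big\{\sum_{t=1}^{T_d}F(\mathbf x_t,1)+\sum_{t=1}^{T_n}F(\mathbf y_t,0)\Big\},$$

$$\mathbb MF=\mathrm E\,F(\mathbf x,1)+\nu\,\mathrm E\,F(\mathbf y,0)=\int\sum_{C=0}^1q_\star F\,d\mu. \tag{2}$$

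Pairs $(\mathbf u,C)$ with $q_\star=0$ almost surely do not occur and are left out of these averages.

The objective function is $J_T(\theta)=\mathbb M_T\ln q_\theta$, and its limit is $J(\theta)=\mathbb M\ln q_\theta$. Since $z\ln z$ is bounded on $[0,1]$, the value $J(\theta^\star)$ is finite. By an *estimator* we mean any measurable $\hat\theta_T$ with

$$\eta_T=\sup_\theta J_T(\theta)-J_T(\hat\theta_T)\xrightarrow{P}0 .$$

Exact maximizers are the case $\eta_T=0$. We measure the error of a classifier by

$$D(\theta)=\int\sum_{C=0}^1\big(\sqrt{q_\theta}-\sqrt{q_\star}\big)^2\,d\mu .$$

### 2.2 Properties of the estimator

Let $\tilde J(f)$ be the value of $J$ when $\ln p_m$ is replaced by a measurable function $f$ with values in $[-\infty,\infty)$.

**Theorem 1 (Nonparametric estimation)** *The function $f$ maximizes $\tilde J$ if and only if $e^f=p_d$ almost everywhere on $\{p_n>0\}$. No other $f$ with finite $\tilde J(f)$ is a local extremum with respect to uniformly small perturbations.*

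Section A.2 contains the proof. For consistency, Gutmann and Hyvärinen list three conditions:

(a) $p_n>0$ wherever $p_d>0$.

(b) $\Delta_T=\sup_\theta|J_T(\theta)-J(\theta)|\xrightarrow{P}0$.

(c) $\mathcal I_\nu=\int\mathbf g\mathbf g^TP_\nu\,p_d\,d\mathbf u$ has full rank, where $\mathbf g=\nabla_\theta\ln p_m(.;\theta)|_{\theta^\star}$ and $P_\nu=1-h_\star$.

In (b), it is understood that $J$ is finite, and outer probability is used if the supremum is not measurable. In (c), we set $\mathbf g=0$ where $p_d=0$.

These conditions do not prevent a distant parameter from imitating $\theta^\star$. The following identifiability condition does:

(I) If $p_m(\mathbf y;\theta_k)\to p_d(\mathbf y)$ in probability, for $\mathbf y\sim p_n$ and a sequence $\theta_k\in\Theta$, then $\theta_k\to\theta^\star$.

**Theorem 2 (Consistency)** *Under (b),*

$$D(\hat\theta_T)\le2\Delta_T+\eta_T\xrightarrow{P}0 .$$

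*If (I) holds as well, then $\hat\theta_T\xrightarrow{P}\theta^\star$.*

Section A.3 contains the proof, which uses neither Theorem 1 nor (a) or (c). Condition (I) is absent from the original statement. Proposition 5 below shows that it cannot be dropped, and that it holds in every case in which the original proof is valid.

The original theorem on the asymptotic distribution lists no smoothness conditions, but its proof uses second derivatives and a bound on a Taylor remainder. We make this explicit:

(S) There is a closed ball $B\subset\Theta$ centered at $\theta^\star$ on which, for almost every $\mathbf u$, the function $p_m(\mathbf u;.)$ is either zero, or positive and twice continuously differentiable. Moreover, $\mathbb M\sup_B\|\nabla^2_\theta\ln q_\theta\|<\infty$.

**Theorem 3 (Asymptotic normality)** *Assume (c) and (S), and let $\hat\theta_T$ be a consistent exact maximizer. Then $\sqrt{T_d}(\hat\theta_T-\theta^\star)$ converges in distribution to $N(0,\Sigma)$, where*

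$$\Sigma=\mathcal I_\nu^{-1}-\Big(1+\frac1\nu\Big)\mathcal I_\nu^{-1}\mathbf m\mathbf m^T\mathcal I_\nu^{-1},\qquad\mathbf m=\int P_\nu\,\mathbf g\,p_d\,d\mathbf u .$$

The proof in Section A.4 is the classical linearization of the score, with Eq. (2) replacing the separate calculations of the Hessian, mean and variance. A rank-one correction of this kind is familiar from case-control studies (Prentice and Pyke, 1979).

### 2.3 The role of the conditions

Condition (b) can be hard to check. Applying our inequality to the sample, rather than to its expectation, often makes it unnecessary.

**Corollary 4** *Let $\Theta$ be compact and let $p_m(\mathbf u;.)$ be continuous for almost every $\mathbf u$. Suppose that $\theta^\star$ is the only parameter with $p_m(\mathbf y;\theta)=p_d(\mathbf y)$ almost surely. Then $\hat\theta_T\xrightarrow{P}\theta^\star$.*

For independent noise, consistency therefore does not need the integrability condition in Theorem 3 of Riou-Durand and Chopin (2018). The proof is in Section A.5.

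The next result compares Theorem 2 with the original statement. It is proved in Section A.6.

**Proposition 5**

1. *There is a model with a one-to-one parameterization that satisfies (a) to (c) and whose exact maximizer is inconsistent.*
2. *Under (b), the following are equivalent: condition (I), Eq. (1), and the consistency of every estimator.*
3. *Under (a) to (c) alone, there is an $r>0$ such that $\hat\theta_T$ is consistent if and only if $P(\|\hat\theta_T-\theta^\star\|\le r)\to1$.*

The original proof infers Eq. (1) from the fact that $\theta^\star$ is a global maximum. Part 1 shows that this step can fail, and part 2 shows that it is correct exactly when (I) holds. By part 3, the original conditions do suffice when the search is confined to a small ball around $\theta^\star$.

## 3. Conclusions

The two label probabilities sum to one whether or not the model is normalized. Together with $\ln z\le z-1$, this fact bounds the error of the fitted classifier, and identifiability transfers the bound to the parameters. Derivatives and the rank condition are needed only for local statements, such as the asymptotic distribution.

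## Appendix A. Proofs of the theorems

### A.1 Preliminaries

**Lemma 6** *Where $q_\star>0$, let $s_\theta=2\big(1-\sqrt{q_\theta/q_\star}\big)$. Then $s_\theta\le\ln q_\star-\ln q_\theta$, and*

$$D(\theta)=\mathbb Ms_\theta\le J(\theta^\star)-J(\theta). \tag{3}$$

**Proof** The pointwise bound is $\ln z\le z-1$ at $z=\sqrt{q_\theta/q_\star}$. As $q_\theta$ and $q_\star$ both sum to one over $C$,

$$\sum_Cq_\star s_\theta=2-2\sum_C\sqrt{q_\theta q_\star}=\sum_C\big(\sqrt{q_\theta}-\sqrt{q_\star}\big)^2 .$$

Integration with respect to $\mu$ gives the equality in Eq. (3). Applying $\mathbb M$ to the pointwise bound gives the inequality. ∎

### A.2 Proof of Theorem 1 (nonparametric estimation)

**Proof** Let $h$ be the classifier that belongs to $p_m=e^f$. Lemma 6 does not use the parameterization. It shows that $\tilde J(f)\le\tilde J(\ln p_d)$, with equality exactly when $h=h_\star$ $\mu$-almost everywhere. This is the first claim.

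For any other $f$ with finite $\tilde J(f)$, consider $f_t=f+t(h_\star-h)$ with $|t|\le1$. Finiteness implies $0<h<1$ almost everywhere on $\{h\ne h_\star\}$. There, $h$ is a strictly increasing function of $f$ with slope at most $1/4$. Hence $t>0$ moves $h$ toward $h_\star$ without passing it, and $t<0$ moves it away. By Eq. (2), the integrand of $\tilde J$ is $h_\star\ln h+(1-h_\star)\ln(1-h)$, whose derivative in $h$ is $(h_\star-h)/[h(1-h)]$. Thus $\tilde J(f_{-t})<\tilde J(f)<\tilde J(f_t)$ for $0<t\le1$. ∎

### A.3 Proof of Theorem 2 (consistency)

**Proof** Replacing $J$ by $J_T$ at two points costs at most $2\Delta_T$, so Eq. (3) gives

$$D(\hat\theta_T)\le J(\theta^\star)-J(\hat\theta_T)\le2\Delta_T+\eta_T\xrightarrow{P}0. \tag{4}$$

Now assume (I), and let $\theta_k$ be any sequence with $D(\theta_k)\to0$. Since

$$D(\theta)\ge\nu\,\mathrm E\Big(\sqrt{h_\theta(\mathbf y)}-\sqrt{h_\star(\mathbf y)}\Big)^2,$$

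we have $h_{\theta_k}(\mathbf y)\to h_\star(\mathbf y)<1$ in probability. The formula $p_m=\nu p_nh_\theta/(1-h_\theta)$ and (I) then give $\theta_k\to\theta^\star$. Hence for every $\epsilon>0$ there is a $\delta>0$ such that

$$\|\theta-\theta^\star\|\ge\epsilon\quad\Longrightarrow\quad D(\theta)\ge\delta. \tag{5}$$

Therefore $P(\|\hat\theta_T-\theta^\star\|\ge\epsilon)\le P(D(\hat\theta_T)\ge\delta)\to0$. ∎

### A.4 Proof of Theorem 3 (asymptotic normality)

#### A.4.1 Lemma

The remaining results use a standard uniform law of large numbers (see Jennrich, 1969), whose proof we include.

**Lemma 7** *Let $F_\theta(\mathbf u,C)$ be continuous in $\theta$ on a compact set $K$, with $\mathbb M\sup_K|F_\theta|<\infty$. Then $\mathbb MF_\theta$ is continuous, and $\sup_K|\mathbb M_TF_\theta-\mathbb MF_\theta|\to0$ almost surely.*

**Proof** Let $R_\delta=\sup\{|F_\theta-F_{\theta'}|:\theta,\theta'\in K,\ \|\theta-\theta'\|\le\delta\}$. Uniform continuity and dominated convergence give $\mathbb MR_\delta\to0$ as $\delta\to0$, which proves continuity. The supremum in the lemma is at most the corresponding maximum over a finite $\delta$-net of $K$, plus $\mathbb M_TR_\delta+\mathbb MR_\delta$. By the strong law of large numbers, its upper limit is at most $2\mathbb MR_\delta$. ∎

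#### A.4.2 Proof of the theorem

**Proof** At $\theta^\star$, the gradient and the Hessian of $\ln q_\theta$ are

$$\psi=(C-h_\star)\mathbf g,\qquad\dot\psi=-h_\star(1-h_\star)\mathbf g\mathbf g^T+(C-h_\star)\nabla^2_\theta\ln p_m ,$$

where both vanish if $p_d=0$. Under the weights $q_\star(\mathbf u,.)$ in Eq. (2), $C-h_\star$ has mean zero and variance $h_\star(1-h_\star)$. Also, $h_\star(1-h_\star)\,d\mu=P_\nu p_d\,d\mathbf u$. Summing over $C$ first, we find

$$\mathbb M\dot\psi=-\mathcal I_\nu,\qquad\mathbb M\psi\psi^T=\mathcal I_\nu,\qquad\mathbb M\psi=0 .$$

The first integral is finite by (S), and hence so are the other two.

The mean of $\psi(\mathbf x,1)$ is $\mathbf m$, so that of $\psi(\mathbf y,0)$ is $-\mathbf m/\nu$. By the central limit theorem for the two independent samples, $\sqrt{T_d}\,\mathbb M_T\psi$ is asymptotically normal with mean zero and covariance

$$\operatorname{Var}\psi(\mathbf x,1)+\nu\operatorname{Var}\psi(\mathbf y,0)=\mathcal I_\nu-\Big(1+\frac1\nu\Big)\mathbf m\mathbf m^T .$$

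With probability tending to one, $\hat\theta_T$ lies in the interior of $B$, and then

$$0=\nabla J_T(\hat\theta_T)=\mathbb M_T\psi+A_T(\hat\theta_T-\theta^\star),\qquad A_T=\int_0^1\nabla^2J_T\big(\theta^\star+t(\hat\theta_T-\theta^\star)\big)\,dt .$$

Consistency and Lemma 7, applied to the entries of $\nabla^2_\theta\ln q_\theta$, give $A_T\xrightarrow{P}-\mathcal I_\nu$. Slutsky's lemma completes the proof. ∎

### A.5 Proof of Corollary 4

**Proof** Applying $\mathbb M_T$ to the pointwise bound of Lemma 6 gives $\mathbb M_Ts_{\hat\theta_T}\le\eta_T$. Since $D(\theta)=\mathbb Ms_\theta$,

$$D(\hat\theta_T)\le\sup_\theta|\mathbb M_Ts_\theta-\mathbb Ms_\theta|+\eta_T .$$

For every model, $|s_\theta|\le2q_\star^{-1/2}$, and $\mathbb Mq_\star^{-1/2}\le2(1+\nu)$ by Eq. (2). Lemma 7 therefore yields $D(\hat\theta_T)\xrightarrow{P}0$.

If $p_m(\mathbf y;\theta_k)\to p_d(\mathbf y)$ in probability, then by continuity every limit point $\theta$ of the sequence satisfies $p_m(\mathbf y;\theta)=p_d(\mathbf y)$ almost surely, and so equals $\theta^\star$. By compactness, (I) holds. Eq. (5), whose derivation used only (I), now gives the claim. ∎

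### A.6 Proof of Proposition 5

**Proof** *Part 1.* Let $\nu=1$, let $p_d=p_n$ be uniform on $[0,1]$, and let $\Theta=[-1,1]\cup\{|\theta|\ge2\}$. For $u\in[0,1]$, define

$$\ln p_m(u;\theta)=\begin{cases}\theta,&|\theta|\le1,\\ u/\theta,&|\theta|\ge2.\end{cases}$$

The parameterization is one-to-one, $\theta^\star=0$, condition (a) holds, and $\mathcal I_\nu=1/2$. The model is contained in the compact family $\ln p_m=a+wu$ with $|a|,|w|\le1$, on which $\ln q$ is bounded. Lemma 7 thus gives (b).

For $|\theta|\le1$, $h_\theta$ is constant in $u$, so $J_T(\theta)=\ln[h_\theta(1-h_\theta)]\le-\ln4$. Along $\ln p_m=wu$ with $|w|\le1/2$, the objective is smooth and equals $-\ln4$ at $w=0$. Its derivative there is half the difference of the two sample means, which is almost surely nonzero. Its maximum therefore exceeds $-\ln4$ and is attained at some $w\ne0$, that is, at $\theta=1/w$. So for every sample size, almost surely, exact maximizers exist and all satisfy $|\hat\theta_T|\ge2$.

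*Part 2.* Condition (I) implies Eq. (1) by Eqs. (3) and (5). Eq. (1) implies the consistency of every estimator by the second inequality in Eq. (4).

Suppose now that (I) fails. Passing to a subsequence, we find $\theta_k$ bounded away from $\theta^\star$ with $h_{\theta_k}\to h_\star$ $\mu$-almost everywhere. For each fixed sample size, $J_T(\theta_k)\to J_T(\theta^\star)$ almost surely, so that

$$\limsup_k|J(\theta_k)-J(\theta^\star)|\le2\Delta_T .$$

The left side is a constant, which must be zero by (b). The deterministic choice $\hat\theta_T=\theta_{T_d}$ then satisfies $\eta_T\le J(\theta^\star)-J(\theta_{T_d})+2\Delta_T\xrightarrow{P}0$. It is an inconsistent estimator.

*Part 3.* Let $\theta_k\to\theta^\star$ with $\theta_k\ne\theta^\star$ and $(\theta_k-\theta^\star)/\|\theta_k-\theta^\star\|\to\mathbf v$. Where $p_d>0$, the gradient of $\sqrt{q_\theta}$ at $\theta^\star$ is $\frac12\sqrt{q_\star}\,(C-h_\star)\mathbf g$. Fatou's lemma and (c) give

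$$\liminf_k\frac{D(\theta_k)}{\|\theta_k-\theta^\star\|^2}\ge\frac14\int h_\star(1-h_\star)(\mathbf v^T\mathbf g)^2\,d\mu=\frac14\mathbf v^T\mathcal I_\nu\mathbf v>0 .$$

Every sequence of unit vectors has a convergent subsequence, so there are $r,\kappa>0$ with $D(\theta)\ge\kappa\|\theta-\theta^\star\|^2$ whenever $\|\theta-\theta^\star\|\le r$. On the event $\|\hat\theta_T-\theta^\star\|\le r$, Eq. (4) then yields $\|\hat\theta_T-\theta^\star\|^2\le(2\Delta_T+\eta_T)/\kappa$. This proves that the stated condition is sufficient, and it is necessary by the definition of consistency. ∎
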